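# On a Short Proof of Identifiability for Nonlinear Representations with General Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

When noise enters a nonlinear generator in an arbitrary way, it is unclear whether the latent factors can be told apart from it. A recent theorem asserts that they can, up to permutation and element-wise transformations, under nondegeneracy, domain variability and structural sparsity. We prove this theorem in three short steps, with no auxiliary lemma. The simplification comes from applying sparsity before removing the noise, which leaves a one-dimensional problem that a distribution function solves. This order also avoids an invalid inference in the original argument. We then observe that the variability assumption, as stated, is satisfied by no model. Our proof does not exploit this defect, and we show that the conclusion persists when the assumption is replaced by an explicit, satisfiable condition on two domains.

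## 1 Introduction

A learned representation can be read as a description of the data only if the data determine it. For nonlinear generators this fails without further assumptions (Hyvärinen & Pajunen, 1999). Two established remedies are changes of distribution across domains (Hyvärinen & Morioka, 2016; Kong et al., 2022) and sparsity of a Jacobian (Lachapelle et al., 2022; Zheng et al., 2022).

Anonymous (n.d.), hereafter *the original paper*, combines the two to treat noise that need not be additive. The proof of its main theorem occupies its Eqs. (8)–(60). It starts from a lemma of Kong et al. (2022), attempts to separate the whole latent vector from the noise, and ends with a sparsity argument by contradiction. We know of no other proof of this theorem. Among related results, Shrestha & Fu (2025) study recovery of whole blocks under the same variability assumption. Zheng et al. (2025) obtain element-wise recovery from different hypotheses, namely conditionally independent measurements and injective integral operators.

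Separating one random vector from another is the difficult part of the original plan, because a multivariate distribution is preserved by many smooth maps. A positive density on the line is preserved by only one increasing map. This suggests a question:

*Can the noise be removed one coordinate at a time?*

We show that it can, which gives a short proof of the theorem with an explicit formula for the element-wise maps (Thm. 1). We next show that its variability assumption cannot be met, so that the theorem as printed is also true vacuously (Prop. 1). Finally, we reach the same conclusion from a condition that two Gaussian domains can satisfy (Thm. 2).

## 2 Preliminaries

**Data-generating Process.** The observation is

$$x=f(z,\epsilon),\qquad z\in\mathcal Z=\mathbb R^n,\quad \epsilon\in\mathcal E=\mathbb R^{n_e},\tag{1}$$

where $n,n_e\ge1$ and $f$ is a $C^2$-diffeomorphism onto the observation space $\mathcal X\subseteq\mathbb R^m$. In domain $u$, the pair $(z,\epsilon)$ has law $P_u$ with a positive $C^2$ density $p(z\mid u)\,p(\epsilon)$. Thus the noise is independent of $z$ and has the same law in every domain.

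An *estimate* $(\hat f,\hat z,\hat\epsilon)$ is a second model of this form, on the same spaces, that gives $x$ the same law in each domain. We regard $(z,\epsilon)=f^{-1}(x)$ and $(\hat z,\hat\epsilon)=\hat f^{-1}(x)$ as two coordinate systems on $\mathcal X$, related by a diffeomorphism.

**Main Objective.** Each estimated factor should encode exactly one true factor.

**Definition 1 (Element-wise Identifiability).** *We call $z$ element-wise identifiable if, for the estimates under consideration, $\hat z_j=h_j(z_{\pi(j)})$ for all $j$, with $\pi$ a permutation and each $h_j$ invertible.*

**Technical Notations.** The support of a matrix-valued function is the set of positions where its entry is not identically zero. Put $\mathcal F=\operatorname{supp}(D_zf)$ and $\hat{\mathcal F}=\operatorname{supp}(D_{\hat z}\hat f)$. The row and column supports are

$$\mathcal F_{i,:}=\{j:(i,j)\in\mathcal F\},\qquad S_j=\{i:(i,j)\in\mathcal F\},$$

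and likewise $\hat{\mathcal F}_{i,:}$ and $\hat S_j$. The span of the standard basis vectors $e_j$ with $j\in J$ is $\mathbb R^n_J$. Finally, write

$$z=g(\hat z,\hat\epsilon),\qquad T=D_{\hat z}\,g .$$

## 3 Identifiability with General Noise

The following is Theorem 1 of the original paper. Its full proof is in Appx. A.1.

**Theorem 1.** *Take a model as in Eq. (1) and an estimate with $|\hat{\mathcal F}|\le|\mathcal F|$. Assume:*

*i. (Nondegeneracy) For each row $i$ there are $|\mathcal F_{i,:}|$ points and a constant matrix $M$ with $\operatorname{supp}(M)=\operatorname{supp}(T)$ such that the values $v$ of $(D_zf)_{i,:}$ at these points span $\mathbb R^n_{\mathcal F_{i,:}}$ and satisfy $vM\in\mathbb R^n_{\hat{\mathcal F}_{i,:}}$.*

*ii. (Domain Variability) If $A\subseteq\mathcal Z\times\mathcal E$ has positive probability and is not of the form $\mathcal Z\times B$, then $P_{u_1}(A)\ne P_{u_2}(A)$ for some domains $u_1,u_2$, which may depend on $A$.*

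*iii. (Structural Sparsity) Each $j\in\{1,\dots,n\}$ has a set of rows $\mathcal C_j$ with $\bigcap_{i\in\mathcal C_j}\mathcal F_{i,:}=\{j\}$.*

*Then $z$ is element-wise identifiable.*

**Remark.** The proof gives the maps explicitly. After relabeling and sign changes, $\hat z_j=\hat G_j^{-1}(G_j(z_j))$, where $G_j$ and $\hat G_j$ are the distribution functions of $z_j$ and $\hat z_j$ in any one domain. The coordinates of $z$ need not be independent of one another.

**Proof Sketch.** A sublevel set of a coordinate of $\hat\epsilon$ has the same probability in all domains, so variability makes $\hat\epsilon$ a function of $\epsilon$. Counting column supports then makes $T$ diagonal, so $z_j$ is a monotone function of $\hat z_j$ that may still involve $\hat\epsilon$. Both $z_j$ and $\hat z_j$ are independent of $\hat\epsilon$. The function therefore matches the same two sets of quantiles whatever the value of $\hat\epsilon$, and so cannot involve it.

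**Insights and Implications.** Each step has a precedent.

- Step 1 keeps the idea of Kong et al. (2022), which is to test variability on an event defined by the estimated invariant block. A single sublevel set replaces their decomposition of preimages of balls and their passage from balls to points.
- Step 2 is the determinant-and-counting argument of Lachapelle et al. (2022) and Zheng et al. (2022). We shorten it by using non-inclusion of columns, a view of structural sparsity found in Ng et al. (2023) and Matthes et al. (2026).
- Step 3 is the classical quantile argument for scalar nonadditive models (Matzkin, 2003; see also Xi & Bloem-Reddy, 2023).

Our contribution is their order. Step 2 needs only that $T$ be invertible at one point, so it can be applied while the noise is still present. No multivariate proof of $D_{\hat\epsilon}\,g=0$ is then required. This matters for correctness as well as length, since the original paper's derivation of that identity is invalid (Appx. B).

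**On the Assumptions.** Two points of notation in Assumption i need comment.

First, the original paper defines $T$ as the solution of $D_{\hat z}\hat f=D_zf\,T$. The chain rule gives

$$D_{\hat z}\hat f=D_zf\,D_{\hat z}\,g+D_\epsilon f\,\frac{\partial\epsilon}{\partial\hat z}.$$

Since $Df$ has full column rank, $D_{\hat z}\,g$ is the only possible solution. Our definition therefore agrees with theirs, without presupposing that a solution exists.

Second, the original statement lets the row index run to $n$, although the Jacobian has $m$ rows and its proof uses all of them, in its Eq. (42). We read this as a misprint. The literal reading is covered by Prop. 1 below.

## 4 Variability Reconsidered

We first show that Assumption ii asks too much (Sec. 4.1), and then replace it (Sec. 4.2).

### 4.1 An Event That No Domain Changes

**Proposition 1.** *No model as in Eq. (1) satisfies Assumption ii, whatever the number of domains. This remains so if sets that agree with some $\mathcal Z\times B$ up to a null set are exempted from the assumption.*

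**Remark.** The proof (Appx. A.2) extracts a fair coin from the noise and asks whether it agrees with the sign of $z_1$. This happens with probability $1/2$ in every domain. Such invariant events are a familiar phenomenon in the theory of ancillary statistics (Basu, 1959).

**Insights and Implications.** Proposition 1 is by itself a complete, though uninformative, proof of the theorem as printed. The proof in Appx. A.1 does not use it. That proof invokes Assumption ii only for the sets $\{\hat\epsilon_k<c\}$, and is unchanged if the assumption is restricted to them. The restricted assumption is satisfiable, since it holds exactly when $\hat\epsilon$ is a function of $\epsilon$. It is, however, a condition on the estimate, and one would prefer a condition on the true distributions.

### 4.2 Learning from Two Domains

**Theorem 2.** *Theorem 1 remains true when Assumption ii is replaced by:*

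*ii′. For some domains $u_1,u_2$, the function $r(z)=\log p(z\mid u_1)-\log p(z\mid u_2)$ has an isolated critical point $z^*$, and $r$ is not constant on any segment of positive length in the lines $z^*+\mathbb Re_j$, $j=1,\dots,n$.*

**Remark.** The proof (Appx. A.3) follows the same order as before and reuses Step 2. Cancelling Jacobians through a density ratio is standard (Hyvärinen & Morioka, 2016). Montagna (2026) uses a single critical point to recover causal graphs from a few domains.

**Example 1.** *Let $z\mid u_a\sim\mathcal N(\mu_a,\Sigma_a)$ for $a=1,2$, with diagonal covariances that differ in every diagonal entry. Then $r$ is quadratic with an invertible diagonal Hessian, so Assumption ii′ holds. For $n=2$ and $n_e=1$, take*

$$f(z,\epsilon)=\big(z_1\exp\epsilon,\ z_2\exp\epsilon,\ z_1z_2,\ \epsilon\big).$$

*The row supports are $\{1\},\{2\},\{1,2\},\emptyset$, so Assumption iii holds. Every estimate obtained by smoothly reparametrizing each coordinate has $\hat{\mathcal F}=\mathcal F$ and satisfies Assumption i with $M=I$. The hypotheses of Thm. 2 are therefore jointly satisfiable.*

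## 5 Conclusion

Element-wise identifiability with general noise follows from one sublevel set, one count of supports and one identity between distribution functions. The original variability assumption is unsatisfiable, but a condition on the density ratio of two domains can take its place. Both theorems retain the original nondegeneracy assumption, which involves the estimate as well as the true model, and we have not tried to remove it. Under these assumptions, our opening question has a positive answer:

*Once sparsity has separated the factors from each other, each can be separated from the noise on its own.*

## References

Anonymous. On the identifiability of nonlinear representation learning with general noise. Manuscript under double-blind review, n.d.

D. Basu. The family of ancillary statistics. *Sankhyā*, 21:247–256, 1959.

A. Hyvärinen and H. Morioka. Unsupervised feature extraction by time-contrastive learning and nonlinear ICA. *NeurIPS*, 2016.

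A. Hyvärinen and P. Pajunen. Nonlinear independent component analysis: Existence and uniqueness results. *Neural Networks*, 12(3):429–439, 1999.

L. Kong, S. Xie, W. Yao, Y. Zheng, G. Chen, P. Stojanov, V. Akinwande, and K. Zhang. Partial disentanglement for domain adaptation. *ICML*, 2022. arXiv:2306.06510.

S. Lachapelle, P. Rodríguez López, Y. Sharma, K. Everett, R. Le Priol, A. Lacoste, and S. Lacoste-Julien. Disentanglement via mechanism sparsity regularization: A new principle for nonlinear ICA. *CLeaR*, 2022. arXiv:2107.10098.

S. Matthes, Z. Han, and H. Shen. Mechanistic independence: A principle for identifiable disentangled representations. *ICLR*, 2026. arXiv:2509.22196.

R. L. Matzkin. Nonparametric estimation of nonadditive random functions. *Econometrica*, 71(5):1339–1375, 2003.

F. Montagna. On the identifiability of causal graphs with the invariance principle. *ICLR*, 2026. arXiv:2510.13583.

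I. Ng, Y. Zheng, X. Dong, and K. Zhang. On the identifiability of sparse ICA without assuming non-Gaussianity. *NeurIPS*, 2023. arXiv:2408.10353.

S. Shrestha and X. Fu. Content-style learning from unaligned domains: Identifiability under unknown latent dimensions. *ICLR*, 2025. arXiv:2411.03755.

Q. Xi and B. Bloem-Reddy. Indeterminacy in generative models: Characterization and strong identifiability. *AISTATS*, 2023. arXiv:2206.00801.

Y. Zheng, I. Ng, and K. Zhang. On the identifiability of nonlinear ICA: Sparsity and beyond. *NeurIPS*, 2022. arXiv:2206.07751.

Y. Zheng, Y. Liu, J. Yao, Y. Hu, and K. Zhang. Nonparametric factor analysis and beyond. *AISTATS*, 2025. arXiv:2503.16865.

# Appendices

## A Proofs

### A.1 Proof of Theorem 1

**Step 1: $\hat\epsilon$ is a function of $\epsilon$.** Otherwise there are $k$, $c$ and two points with $\hat\epsilon_k(z,\epsilon)<c<\hat\epsilon_k(z',\epsilon)$. The open set $A=\{\hat\epsilon_k<c\}$ contains the first point and not the second, so it has positive probability and is not of the form $\mathcal Z\times B$. But $\hat\epsilon$ has the same law in every domain, so $P_u(A)$ does not depend on $u$, contradicting Assumption ii.

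The Jacobian of the diffeomorphism $(z,\epsilon)\mapsto(\hat z,\hat\epsilon)$ is thus block triangular. Hence $T$, a diagonal block of its inverse, is invertible everywhere.

**Step 2: $T$ is diagonal after relabeling.** We claim that

$$T_{jk}\not\equiv0\quad\Longrightarrow\quad S_j\subseteq\hat S_k.\tag{2}$$

Indeed, if $i\in S_j$, then $e_j$ is a linear combination of the vectors $v$ that Assumption i provides for row $i$. So $e_jM\in\mathbb R^n_{\hat{\mathcal F}_{i,:}}$. Its $k$-th entry is $M_{jk}\neq0$, whence $i\in\hat S_k$.

At a point where $T$ is invertible, some term in the permutation expansion of $\det T$ is nonzero. Relabel $\hat z$ so that it is the diagonal term. Then Eq. (2) gives $S_j\subseteq\hat S_j$ for all $j$, and $|\hat{\mathcal F}|\le|\mathcal F|$ forces equality for all $j$. Now if $T_{jk}\not\equiv0$, then $\mathcal C_j\subseteq S_j\subseteq\hat S_k=S_k$, so $k\in\bigcap_{i\in\mathcal C_j}\mathcal F_{i,:}=\{j\}$.

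**Step 3: quantiles remove the noise.** By Step 2, $z_j=g_j(\hat z_j,\hat\epsilon)$. Since $T$ is diagonal and invertible, $T_{jj}$ never vanishes and so has constant sign. Replacing $\hat z_j$ by $-\hat z_j$ if necessary, we may take $g_j$ strictly increasing in its first argument.

Fix a domain. The distribution functions $G_j$ of $z_j$ and $\hat G_j$ of $\hat z_j$ are continuous bijections $\mathbb R\to(0,1)$, because the densities are positive. The variable $\hat\epsilon$ is independent of $\hat z_j$ by the definition of an estimate, and of $z_j$ by Step 1. Hence, for every $t$ and almost every $w$,

$$\hat G_j(t)=P(\hat z_j\le t\mid\hat\epsilon=w)=P\big(z_j\le g_j(t,w)\mid\hat\epsilon=w\big)=G_j\big(g_j(t,w)\big).\tag{3}$$

By continuity the two ends agree for every $w$. Therefore $\hat z_j=\hat G_j^{-1}(G_j(z_j))$. ∎

### A.2 Proof of Proposition 1

Let $H=\{z:z_1>0\}$ and $K=\{\epsilon:\epsilon_1>c\}$, where $c$ is the median of $\epsilon_1$. Put $A=(H\times K)\cup(H^c\times K^c)$. In every domain,

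$$P_u(A)=\tfrac12P_u(z\in H)+\tfrac12P_u(z\notin H)=\tfrac12 .$$

Each section of $A$ at fixed $\epsilon$ is a half-space, whereas each section of $\mathcal Z\times B$ is empty or all of $\mathcal Z$. By Fubini's theorem, $A$ does not agree with any $\mathcal Z\times B$, even up to a null set. ∎

### A.3 Proof of Theorem 2

By the change of variables formula,

$$\hat p(\hat z\mid u)\,\hat p(\hat\epsilon)=p(z\mid u)\,p(\epsilon)\,\left|\det\frac{\partial(z,\epsilon)}{\partial(\hat z,\hat\epsilon)}\right|,$$

and this holds everywhere because both sides are continuous. Divide the identity for $u_1$ by that for $u_2$. With $\hat r$ the log-ratio of the estimated latent densities, we get

$$r\big(g(\hat z,w)\big)=\hat r(\hat z)\qquad\text{for all }\hat z,w.\tag{4}$$

The matrix $Dg=[\,T\ \ D_{\hat\epsilon}\,g\,]$ consists of $n$ rows of an invertible matrix, so it has rank $n$. Differentiating Eq. (4) in $(\hat z,w)$ therefore shows that $g(\hat z,w)$ is critical for $r$ exactly when $\hat z$ is critical for $\hat r$.

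Choose $(\hat z^*,w^*)$ with $g(\hat z^*,w^*)=z^*$. Then $g(\hat z^*,\mathcal E)$ is a connected set of critical points of $r$ that contains the isolated one $z^*$. So $g(\hat z^*,\cdot)\equiv z^*$. At $(\hat z^*,w^*)$ we thus have $D_{\hat\epsilon}\,g=0$, and $T$ is invertible there.

Step 2 of Appx. A.1 uses only invertibility at one point, Assumptions i and iii, and $|\hat{\mathcal F}|\le|\mathcal F|$. After relabeling, it gives $z_j=g_j(\hat z_j,\hat\epsilon)$ for all $j$.

Fix $j$ and $t$, and let $\hat z$ be $\hat z^*$ with its $j$-th coordinate replaced by $t$. For $k\ne j$ we have $g_k(\hat z_k^*,\cdot)\equiv z_k^*$, so $g(\hat z,\mathcal E)$ is a connected subset of the line $z^*+\mathbb Re_j$. By Eq. (4), $r$ is constant on this subset, so by Assumption ii′ it is a single point. Thus $g_j(t,w)$ does not depend on $w$.

Consequently $z_j=g_j(\hat z_j)$ for all $j$. Each $g_j'$ is nowhere zero because $Dg$ has rank $n$, and each $g_j$ is onto because $g$ is. So each $g_j$ is invertible. ∎

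## B Additional Discussions

At its Eq. (34), before using sparsity, the original paper infers $D_{\hat\epsilon}\,g=0$ from the statistical independence of $z$ and $\hat\epsilon$. This inference is invalid for $n\ge2$.

Let $n=2$, $n_e=1$ and $z\mid u\sim\mathcal N(0,\sigma_u^2I)$. With $R(\theta)$ the rotation by angle $\theta$, set

$$\hat\epsilon=\epsilon,\qquad \hat z=R(-\epsilon)z,\qquad \hat f(\hat z,\hat\epsilon)=f\big(R(\hat\epsilon)\hat z,\hat\epsilon\big).$$

By rotation invariance, $\hat z$ is independent of $\hat\epsilon$ in every domain, so this is an estimate in the sense of Sec. 2. Also $z$ is independent of $\hat\epsilon$. Yet $g(\hat z,\hat\epsilon)=R(\hat\epsilon)\hat z$ depends on $\hat\epsilon$.

The example refutes the inference only, and leaves the theorem intact. In our proof, Step 2 excludes such rotations before independence is used.
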